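# How Far Must a Distribution Rule See? Information Radius and the Price-of-Anarchy of Anonymous Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiagent system can be steered by choosing the costs that its agents perceive. Chandan, Paccagnan and Marden showed that a linear program yields the best such design when each resource knows only its own cost function. Better designs are known when the entire instance is available.

We study the range in between, for deterministic mechanisms that do not use the names of agents or resources. Suppose that each basis cost is linear or grows at least like $x^{1+\alpha}$ for some $\alpha>0$. We prove that the value of the linear program remains asymptotically optimal for $n$ agents even if each resource sees all agents, action sets and costs within radius $o(\sqrt{\log n/\log\log n})$. In load-balancing games of degree $\Delta$, the same holds for radius $o(\log\Delta/\log\log\Delta)$. Conversely, for polynomial latencies of fixed degree $d\ge1$, the price-of-anarchy can be brought arbitrarily close to the strictly smaller Bell number $B_{d+1}$. Radius $O(\log n)$ suffices for this in general, and radius $O(\log\Delta\log\log\Delta)$ suffices in load-balancing games.

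## I. Introduction

Large engineered systems, such as road networks and server farms, are rarely operated by one decision maker. In the game design approach, each agent minimizes a local cost chosen by the designer. A design is judged by its price-of-anarchy, the worst-case ratio between the cost of an equilibrium and the optimal cost.

The achievable ratio depends on what the design may know. In [1], the rule that a resource uses to charge agents is computed from that resource's cost function alone, and the best rule is obtained from a linear program. In practice a resource can learn more before play begins. It can ask which agents might use it, what their alternatives are, who competes for those alternatives, and so on. We ask how far this exploration must go before the guarantee of [1] can be improved.

### A. Related Works

Paccagnan, Chandan, Ferguson and Marden [2] proved that the rules of [1] are optimal among all mechanisms that use only a resource's own cost function, including nonlinear ones. For affine latencies the optimal value is about $2.012$. They also observed that the load-balancing instance of Suri, Tóth and Zhou [3] attains this value under every such mechanism. Our Lemma 2 is a general form of that observation.

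With the whole instance in hand, tolls achieve the ratio $2$ for affine latencies [4] and $B_{d+1}$ for degree $d$ [5], [6]. Approximating the optimal cost within a smaller factor is NP-hard [6]. Our upper bounds use the tolls of Paccagnan and Gairing [6]. What we add is that their parameters can be found locally. A different intermediate model, in which the designer knows the resources but not the agents, is studied for cost sharing in [7].

The idea of hiding an instance behind ever smaller sets of vertices of ever higher degree, and then passing to a lift without short cycles, comes from Kuhn, Moscibroda and Wattenhofer [8]. Their lower bounds concern solutions that are themselves computed locally. They do not apply directly here, because an equilibrium can carry information over any distance. The added vertices are also strategic, so we must show that a bad equilibrium survives their presence.

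### B. Our Contributions

All results concern deterministic, anonymous mechanisms, as defined in Section II.

1. We strengthen the optimality statement of [1, Thm. 6] and [2, Thm. 1]. For every superlinear cost and every radius $R$, a single load-balancing instance forces all mechanisms of radius $R$ to do essentially no better than the linear program (Theorem 2). The rules need not be monotone or nonnegative.
2. Under polynomial growth of the costs, we deduce the exact limit of the optimal price-of-anarchy when the radius grows slowly with the instance (Corollary 1).
3. For polynomial latencies, we beat the linear program with a larger, polylogarithmic radius (Theorems 3 and 4). For load balancing, this determines the necessary radius up to a factor $O((\log\log\Delta)^2)$.

The longer proofs are collected in the appendix.

## II. Problem Statement

Fix basis costs $c_1,\dots,c_T$ on the nonnegative integers, with $c_t(0)=0$ and $c_t(x)>0$ for $x\ge1$. A *problem* $G$ has finitely many agents and resources. Each resource $r$ has a cost $c_r=\sum_t v_{r,t}c_t$, where the $v_{r,t}\ge0$ are not all zero. Each agent $i$ has a nonempty set $\mathcal A_i$ of actions, and each action is a set of resources.

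Let $|a|_r$ be the number of agents that use $r$ in the allocation $a$. Given distribution rules $f_r:\{1,2,\dots\}\to\mathbb R$, the system cost and the local costs are
$$C(a)=\sum_r c_r(|a|_r),\qquad J_i(a)=\sum_{r\in a_i}f_r(|a|_r).$$
An allocation is a pure Nash equilibrium if no agent can lower its local cost by changing its action. Every strictly improving move lowers Rosenthal's potential $\sum_r\sum_{x=1}^{|a|_r}f_r(x)$, so an equilibrium always exists [9].

Agent $i$ is a *potential user* of $r$ if $r$ belongs to one of its actions. This relation defines a bipartite graph, whose maximum degree is the *degree* of the problem. In a *load-balancing* problem, every action is a single resource.

The *neighborhood* $G[r,R]$ is the subproblem, rooted at $r$, formed by the agents within graph distance $2R-1$ of $r$, their action sets, and the costs of the resources in those actions. Thus $G[r,0]$ reveals only $c_r$, and $G[r,1]$ adds the potential users of $r$ with all their alternatives.

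**Definition 1.** A *mechanism of radius $R$* assigns to each resource $r$ a rule $f_r$ that depends only on the isomorphism class of $G[r,R]$.

Such a mechanism is deterministic and *anonymous*: names carry no information. Its computing power is unrestricted.

Let $\mathrm{PoA}^*(n,R)$ be the infimum, over mechanisms of radius $R$, of the worst price-of-anarchy over problems with at most $n$ agents. Define $\mathrm{PoA}^*_{\rm lb}(\Delta,R)$ in the same way for load-balancing problems of degree at most $\Delta$, with any number of agents. The mechanism may be tailored to $n$ or $\Delta$. We address two questions:

1. Up to what radius are the rules of [1] still optimal?
2. What radius suffices to match the guarantee of the global tolls of [5], [6]?

## III. The Linear Programming Framework

We first recall the solution for radius zero. Let
$$\mathcal I_n=\{(x,y,z)\in\mathbb Z_{\ge0}^3:\ 1\le x+y-z\le n,\ z\le\min\{x,y\}\}.$$
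For a cost $c$, let $\gamma_c(n)$ be the reciprocal of the value of
$$\begin{aligned}\max_{f\in\mathbb R^n,\ \rho\in\mathbb R}\ &\rho\\ \text{s.t. }\ &c(y)-\rho c(x)+(x-z)f(x)-(y-z)f(x+1)\ge0\quad\forall(x,y,z)\in\mathcal I_n,\end{aligned}\tag{1}$$
where $f(0)=f(n+1)=0$. The program in [1] keeps only the extreme values of $z$ for each $(x,y)$. This is equivalent, since the constraint is affine in $z$.

**Theorem 1** ([1, Thm. 6], [2, Thm. 1]). *Let $f_t^*$ solve (1) for $c_t$. The rules $f_r=\sum_tv_{r,t}f_t^*$ are optimal among mechanisms of radius zero, and $\mathrm{PoA}^*(n,0)=\max_t\gamma_{c_t}(n)$.*

We use only the upper bound, which has a short proof. For each resource, let $x$, $y$ and $z$ count its users in an equilibrium, in an optimum, and in both. Sum the corresponding constraints of (1), weighted by $v_{r,t}$. By the equilibrium conditions, the terms involving $f$ have a nonpositive sum, and the bound follows. This argument only requires each resource to have at most $n$ potential users. Hence
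$$\mathrm{PoA}^*(n,R)\le\gamma^*,\qquad\mathrm{PoA}^*_{\rm lb}(\Delta,R)\le\gamma^*,\qquad\text{where }\gamma^*:=\max_t\sup_m\gamma_{c_t}(m).\tag{2}$$

*Polynomial latencies of degree $d$* correspond to the basis $x,x^2,\dots,x^{d+1}$. For this basis, $\gamma^*$ is always worse than the guarantee of global tolls, and the gap is unbounded in $d$.

**Proposition 1.** *For polynomial latencies of degree $d\ge1$, we have $\gamma^*>B_{d+1}$. Moreover, $\gamma^*/B_{d+1}\ge2^{(1-\ln2-o(1))d/\ln d}$ as $d\to\infty$.*

## IV. Mechanisms of Small Radius

### A. An Illustrative Example

Place five resources of cost $x^2$ on a path, with one agent choosing between each pair of consecutive resources. The loads $(0,1,2,1,0)$ cost $6$, while the optimum costs $4$. An agent that switches experiences the same load as before. The allocation is therefore an equilibrium whenever the five resources share a rule.

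Radius one already defeats this example. The two end resources can see that they have a single potential user, and can attract it with a discount. To obtain a lower bound for larger radii, we must make resources with different roles look alike without destroying the equilibrium.

### B. Optimality of the Linear Program

The following is our main result.

**Theorem 2.** *Let $c$ be a basis cost with $c(x)/x\to\infty$, let $m,R\ge1$ be integers, and let $\varepsilon>0$. There is a load-balancing problem, in which all resources have cost $c$, such that every mechanism of radius $R$ induces a pure Nash equilibrium $a^{\rm ne}$ with*
$$C(a^{\rm ne})\ge\frac{\gamma_c(m)}{1+\varepsilon}\,\min_aC(a).$$
*Suppose also that $c(x)\ge x^{1+\alpha}$ for some $\alpha>0$ and all large $x$. Then the problem has degree at most $(R+1)^{\kappa R}$ and at most $(R+1)^{\kappa R^2}$ agents, where $\kappa$ depends only on $c$, $m$ and $\varepsilon$.*

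**Corollary 1.** *Suppose that each basis cost either equals $x$, or is at least $x^{1+\alpha}$ for some $\alpha>0$ and all large $x$. Then*
$$\lim_{n\to\infty}\mathrm{PoA}^*(n,R(n))=\gamma^*\quad\text{if }R(n)=o\big(\sqrt{\log n/\log\log n}\big),$$
$$\lim_{\Delta\to\infty}\mathrm{PoA}^*_{\rm lb}(\Delta,R(\Delta))=\gamma^*\quad\text{if }R(\Delta)=o(\log\Delta/\log\log\Delta).$$

*Proof.* The upper bounds are (2). For $c(x)=x$, the choice $f\equiv1$ gives $\gamma_c(m)=1$, so this cost needs no lower bound. Fix any other basis cost $c$, together with $m$ and $\varepsilon$. Under the stated conditions on the radius, the problem of Theorem 2 eventually has at most $n$ agents, or degree at most $\Delta$, respectively. The lower limit is thus at least $\gamma_c(m)/(1+\varepsilon)$. Take the supremum over $c$, $m$ and $\varepsilon$. ∎

## V. Mechanisms of Larger Radius

In this section, latencies are polynomials of degree $d\ge1$, and $p=d+1$.

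### A. From Expected Loads to Distribution Rules

Write $(x)_j=x(x-1)\cdots(x-j+1)$. Recall that $x^k=\sum_jS(k,j)(x)_j$, where the Stirling numbers $S(k,j)\ge0$ sum to $B_k$. We can therefore write
$$c_r(x)=\sum_{j=1}^p\beta_{r,j}(x)_j,\qquad\text{and define}\qquad\Psi_r(y)=\sum_{j=1}^p\beta_{r,j}y^j,$$
with $\beta_{r,j}\ge0$ and $\beta_{r,1}>0$. The function $\Psi_r$ is convex and increasing on $[0,\infty)$. For $\lambda\ge1$ and integers $k\ge0$, it satisfies
$$\Psi_r(\lambda y)\le\lambda^p\Psi_r(y),\qquad\Psi_r(k)\le B_p\,c_r(k).\tag{3}$$

The next lemma is the polynomial case of the construction in [6].

**Lemma 1.** *Let $y_r$ be the expected loads of any mixed strategy profile, and set*
$$f_r(x)=\sum_{j=1}^p\beta_{r,j}\sum_{k=0}^{j-1}(x-1)_k\,y_r^{\,j-1-k}.\tag{4}$$
*Then every Nash equilibrium $a$ satisfies $C(a)\le\sum_r\Psi_r(y_r)$.*

*Proof.* The rule $f_r$ is nondecreasing on the positive integers. Telescoping gives $xf_r(x)-y_rf_r(x+1)=c_r(x)-\Psi_r(y_r)$ for $x\ge0$. No agent gains by switching to its mixed strategy, so
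$$\sum_r|a|_rf_r(|a|_r)\le\sum_ry_rf_r(|a|_r+1).$$
Combining the two relations proves the claim. ∎

Since $f_r(x)\ge c_r(x)/x$, these rules amount to nonnegative tolls. It remains to compute good expected loads locally.

### B. Load-Balancing Problems

**Theorem 3.** *Fix $d\ge1$ and $\varepsilon>0$. For polynomial latencies of degree $d$ and $\Delta\ge3$, we have $\mathrm{PoA}^*_{\rm lb}(\Delta,R)\le(1+\varepsilon)B_{d+1}$ for some $R=O(\log\Delta\log\log\Delta)$.*

The mechanism is a damped price iteration, in the spirit of tâtonnement [10] and proportional allocation [11]. Each round sends one number in each direction along each edge.

*Proof.* Ignore resources that have no potential user. Set
$$\delta=\frac{\ln(1+\varepsilon)}{3p},\qquad q=\lceil\delta^{-1}\ln\Delta\rceil,\qquad\eta=\frac1{1+dq}.$$
Given prices $\pi_r=e^{u_r}$, let agent $i$ choose $r\in\mathcal A_i$ with probability
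$$\xi_{ir}=\pi_r^{-q}\Big/\sum_{s\in\mathcal A_i}\pi_s^{-q},$$
and put $\xi_{ir}=0$ for all other $r$. Let $y_r(u)=\sum_i\xi_{ir}$ and $F_r(u)=\ln\Psi_r'(y_r(u))$. Starting from $u_r^0=\ln\Psi_r'(0)$, iterate
$$u^{t+1}=(1-\eta)u^t+\eta F(u^t).$$

This map is a contraction. Indeed,
$$\frac{\partial\ln y_r}{\partial u_s}=q\big(M_{rs}-\mathbf 1\{r=s\}\big),\qquad M_{rs}=\frac1{y_r}\sum_i\xi_{ir}\xi_{is},$$
and $M$ is a stochastic matrix. Moreover, $e_r:=y_r\Psi_r''(y_r)/\Psi_r'(y_r)$ lies in $[0,d]$. The Jacobian of the map has entries
$$(1-\eta-\eta qe_r)\mathbf 1\{r=s\}+\eta qe_rM_{rs}.$$
These are nonnegative, and each row sums to $1-\eta$. Since $u^{t+1}-u^t=\eta(F(u^t)-u^t)$ and $y_r\le\Delta$, we obtain
$$\|F(u^t)-u^t\|_\infty\le(1-\eta)^t\max_r\ln\frac{\Psi_r'(\Delta)}{\Psi_r'(0)}\le(1-\eta)^t\ln(pB_p\Delta^d).$$

The right side is at most $\delta$ after $t=O(\log\Delta\log\log\Delta)$ rounds. At that point $e^{-\delta}\le\pi_r/\Psi_r'(y_r)\le e^\delta$ for every $r$. The value $y_r=y_r(u^t)$ depends only on the isomorphism class of $G[r,t+1]$, and we use it in (4).

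By Jensen's inequality, every agent $i$ satisfies
$$\Big(\sum_r\xi_{ir}\pi_r\Big)^q\le\sum_r\xi_{ir}\pi_r^q=\frac{|\mathcal A_i|}{\sum_{s\in\mathcal A_i}\pi_s^{-q}}\le\Delta\min_{s\in\mathcal A_i}\pi_s^q.$$
Its expected price is thus at most $e^\delta$ times its lowest price. Let $y^*$ be the load vector of an optimal allocation. Summing over agents gives
$$\sum_r\Psi_r'(y_r)\,y_r\le e^{3\delta}\sum_r\Psi_r'(y_r)\,y_r^*.$$
Convexity and (3) now yield
$$\sum_r\Psi_r(y_r)\le\sum_r\Psi_r(e^{3\delta}y_r^*)\le(1+\varepsilon)B_p\min_aC(a).$$
Lemma 1 completes the proof. ∎

### C. Arbitrary Action Sets

**Theorem 4.** *Fix $d\ge1$ and $\varepsilon>0$. For polynomial latencies of degree $d$ and $n\ge2$, we have $\mathrm{PoA}^*(n,R)\le(1+\varepsilon)B_{d+1}$ for some $R=O(\log n)$.*

This radius does not depend on the number of resources, the number of actions, or the cost coefficients. We make no claim that the mechanism behind Theorem 4 is computationally efficient.

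### D. Consequences for Atomic Congestion Games

Fix $d\ge1$ and a target price-of-anarchy strictly between $B_{d+1}$ and $\gamma^*$. By Theorems 2–4, the least radius that achieves the target is

- between $\Omega(\log\Delta/\log\log\Delta)$ and $O(\log\Delta\log\log\Delta)$ in load-balancing problems;
- between $\Omega(\sqrt{\log n/\log\log n})$ and $O(\log n)$ in general problems.

*Table 1. Price-of-anarchy for polynomial latencies. The numerical values are those of [2, Table 1]. Our results give the radii at which the last two columns apply.*

| $d$ | No tolls | Small radius ($\gamma^*$) | Larger radius (up to $1+\varepsilon$) |
|---|---|---|---|
| 1 | 2.50 | 2.012 | 2 |
| 2 | 9.58 | 5.101 | 5 |
| 3 | 41.54 | 15.551 | 15 |
| 4 | 267.64 | 55.452 | 52 |
| 6 | 12345.20 | 967.533 | 877 |

## VI. Extensions

### A. Coarse-Correlated Equilibria

Our upper bounds compare each agent's cost with that of one fixed, possibly mixed, deviation. Taking expectations extends them to coarse-correlated equilibria. Our lower bounds are attained by pure equilibria, so they extend as well.

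### B. Common Information

The problem in Theorem 2 does not depend on the mechanism. The theorem therefore holds even if the mechanism is chosen after the problem, or is drawn using a public random seed. For instance, every resource may be given a description of the entire problem, provided that it learns its own position only through $G[r,R]$.

### C. Agent-Specific Rules

A *personalized* mechanism of radius $R\ge1$ charges agent $i$ the amount $f_{i,r}(|a|_r)$ for using $r$. The rule $f_{i,r}$ depends only on the isomorphism class of $G[r,R]$ with $i$ marked.

**Theorem 5.** *Theorem 2 and Corollary 1's lower bounds also hold for personalized mechanisms whose rules are nondecreasing in the load.*

## VII. Conclusions

The linear program of [1] was derived for resources that know nothing about their surroundings. For superlinear costs, we showed that no fixed radius of information improves its limiting value, as long as the mechanism is deterministic and anonymous. For load balancing with polynomial latencies, the radius needed for an improvement is $(\log\Delta)^{1+o(1)}$.

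Our lower bounds do not cover mechanisms that use identifiers or private randomness. That case remains open, as does the exact order of the necessary radius.

## Appendix

### Proof of Proposition 1

Let $p=d+1$ and $c(x)=x^p$. Choose positive integers $y_0,\dots,y_{j-1}$, and set $y_j=0$ and $\mu_x=y_0\cdots y_{x-1}/x!$. For $n$ large, sum the constraints of (1) at $(x,y_x,0)$ with weights $\mu_x$. Since $(x+1)\mu_{x+1}=y_x\mu_x$, the terms in $f$ cancel, and
$$\gamma^*\ge\frac{\sum_{x\le j}\mu_xx^p}{\sum_{x\le j}\mu_xy_x^p}.\tag{5}$$
We also use Dobiński's formula $eB_p=\sum_{x\ge0}x^p/x!$.

Take $y_m=2$ for one $m\ge1$, take $y_x=1$ for all other $x<j$, and let $j\to\infty$. Then
$$\gamma^*\ge\frac{eB_p+(m+1)^d/m!}{e+2^p/m!},$$
which exceeds $B_p$ once $(m+1)^d>2^pB_p$.

For the second claim, let $j$ maximize $x^p/x!$. The ratio of consecutive terms is $(1+1/x)^d/x$. It is decreasing, crosses $1$ at $(1+o(1))d/\ln d$, and is below $1/2$ for $x\ge2p$. Hence $j=(1+o(1))d/\ln d$ and $eB_p\le(2p+2)j^p/j!$.

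Let $x_1$ be the least integer with $x_1!\ge2^p$, so that $x_1=(\ln2+o(1))d/\ln d$. Take $y_x=1$ for $x<x_1$ and $y_x=2$ for $x_1\le x<j$. Since $(x_1+i)!\ge x_1!\,i!$, the denominator in (5) is at most $e+e^2$. The numerator is at least $2^{j-x_1}j^p/j!$, and the claim follows. ∎

### Preliminaries to the proof of Theorem 2

**Lemma 2.** *For every basis cost $c$ and every $m\ge1$, there is a load-balancing problem $H$ on resources of cost $c$, with allocations $a^{\rm b}$ and $a^{\rm g}$, such that:*

1. *$C(a^{\rm b})=\gamma_c(m)\,C(a^{\rm g})>0$, and all loads in $a^{\rm b}$ are at most $m$;*
2. *in $a^{\rm b}$, each agent has at most one alternative resource, whose load is exactly one less than the load of the agent's own resource.*

*Proof.* Let $\rho^*$ be the value of (1) for $n=m$. Consider the cone of vectors $\theta\ge0$, indexed by $\mathcal I_m$, that satisfy
$$\sum_{(x,y,z):\,x=j}(x-z)\theta_{xyz}=\sum_{(x,y,z):\,x=j-1}(y-z)\theta_{xyz},\qquad j=1,\dots,m.\tag{6}$$
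By duality, $\sum\theta\,c(y)\ge\rho^*\sum\theta\,c(x)$ on this cone, with equality for some $\theta$ that has $\sum\theta\,c(x)=1$. The cone is generated by finitely many integer vectors. One of them therefore gives equality with $\sum\theta\,c(x)>0$. Fix that vector $\theta$.

Create $\theta_{xyz}$ resources for each triple. Give each of them $z$ agents with no alternative, $x-z$ outgoing slots, and $y-z$ incoming slots. By (6), the outgoing slots with $x=j$ can be matched with the incoming slots with $x=j-1$. There are no outgoing slots with $x=0$ and no incoming slots with $x=m$.

For each matched pair, create one agent. It uses the resource of its outgoing slot in $a^{\rm b}$, and that of its incoming slot in $a^{\rm g}$. The loads are then $x$ in $a^{\rm b}$ and $y$ in $a^{\rm g}$, so $C(a^{\rm g})=\rho^*C(a^{\rm b})$. Both costs are positive, because there is at least one agent. ∎

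We next describe how to hide a bipartite graph $G_0$ of agents and resources, called the *core*. Let it have $N$ vertices, and let $L\ge2$.

**Definition 2 (Padding).** For $j=1,\dots,L$, let $D_j$ be one more than the maximum degree of $G_{j-1}$. Form the multigraph $G_j$ by adding a *hub agent* $u_j$ and a *hub resource* $h_j$. Join each agent $v$ of $G_{j-1}$ to $h_j$, and each resource $v$ of $G_{j-1}$ to $u_j$, by $D_j-\deg_{G_{j-1}}(v)\ge1$ parallel edges.

Every vertex of $G_{j-1}$ thus has degree $D_j$ in $G_j$. A *$b$-fold lift* of $G_L$ replaces each vertex by $b$ copies, and each edge by a perfect matching between the copies of its endpoints.

**Lemma 3.** *The multigraph $G_L$ has a simple lift $\hat G$, of maximum degree at most $(N+2L+1)^{L+1}$ and with $(N+L)^{O(L^2)}$ vertices, that has the following property.*

*Let $r,r'$ both be copies of core resources, or both be copies of the same $h_j$. Then their rooted balls of graph radius $L$ are isomorphic. Given neighbors $i$ of $r$ and $i'$ of $r'$ that are equal or are both copies of core agents, the isomorphism can be chosen to map $i$ to $i'$.*

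*Proof.* We have $D_1\le N$, and the maximum degree of $G_j$ is at most $(N+2L)D_j$. This gives the degree bound. It also shows that $G_L$ has $E=(N+L)^{O(L)}$ edges.

*Removing short cycles.* We follow [12]. The matrices
$$U=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad V=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$
freely generate a free group. Hence so do $g_e=U^eVU^{-e}$, for $e=1,\dots,E$. Each $g_e^{\pm1}$ has absolute row sums at most $13E^2$. With $Q=(13E^2)^{2L}+2$, no nonempty reduced word of length at most $2L$ in the $g_e$ is the identity modulo $Q$.

Index the copies of each vertex by $SL_2(\mathbb Z/Q\mathbb Z)$, a group with at most $Q^4$ elements. If edge $e$ joins agent $i$ to resource $r$, join $(i,g)$ to $(r,gg_e)$ for every $g$. A cycle of length at most $2L$, including a double edge, would give a reduced word equal to the identity. So $\hat G$ is simple. Since it is bipartite, its balls of radius $L$ are trees.

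*Matching the balls.* For $0\le t\le L$, let $\sim_t$ be the equivalence relation on $\hat G$ with the following classes:

- all copies of agents of $G_{L-t}$;
- all copies of resources of $G_{L-t}$;
- for each $j>L-t$, the copies of $u_j$, and separately the copies of $h_j$.

For $t\ge1$, the relation $\sim_t$ refines $\sim_{t-1}$. Moreover, if $v\sim_tv'$, then $v$ and $v'$ have equally many neighbors in each class of $\sim_{t-1}$. This is clear for copies of the same vertex. Otherwise, both are copies of vertices of $G_{L-t}$. Each then has $D_{L-t+1}$ neighbors among the copies of $G_{L-t+1}$. For each $j>L-t+1$, each also has $D_j-D_{j-1}$ neighbors among the copies of the $j$-th hub on the opposite side.

Since $r\sim_Lr'$, we can build the isomorphism outward from the roots, keeping matched vertices at depth $k$ equivalent under $\sim_{L-k}$. For $k<L$, a matched pair has equal neighbor counts in each class of $\sim_{L-k-1}$. Their parents, if any, lie in the same such class. Their children can therefore be matched class by class. At the first step we may match $i$ with $i'$, because $i\sim_{L-1}i'$. ∎

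### Proof of Theorem 2

*The instance.* Let $L=2R$. Take $H$ from Lemma 2, and write $C^{\rm b}=C(a^{\rm b})$ and $C^{\rm g}=C(a^{\rm g})$. Set
$$\sigma=\sum_{x=1}^mc(x),\qquad k=\Big\lceil\frac{3\sigma}{\varepsilon C^{\rm g}}\Big\rceil,\qquad s=4kLC^{\rm b}.$$
Let $X\ge1$ be the least integer such that $c(x)\ge sx$ for all $x\ge X$. Put
$$\Lambda=L(4X+2),\qquad K=kL\Lambda.$$

A *star of size $x$* is a resource together with $x$ agents, its *residents*, that have no other resource in the core. The core $G_0$ is the disjoint union of:

- $K$ copies of $H$;
- for each $j\le L$ and $1\le x\le m$, a set of $\Lambda$ stars of size $x$, called *guard stars* of level $j$, each with one resident designated as its *scout*;
- for each $j\le L$ and $0\le x\le m$, one star of size $x$, called a *lodge* of level $j$.

Let $\hat G$ be the lift of Lemma 3, and let $b$ be its number of copies per vertex. We view $\hat G$ as a load-balancing problem in which every resource has cost $c$. Copies keep the names of their originals, so there are $bL$ hub agents and $bL$ hub resources.

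Each star lifts to $b$ disjoint stars. In $G_L$, fix one edge from each scout of level $j$ to $h_j$, and one edge from the resource of each lodge of level $j$ to $u_j$. These edges lift to perfect matchings, which assign stars to hubs as follows. Each hub resource *owns* $\Lambda$ guard stars of each size and is adjacent to their scouts. Each hub agent owns one adjacent lodge of each size. No star has two owners.

If $c(x)\ge x^{1+\alpha}$ for large $x$, then $X=O(L^{1/\alpha})$. The core then has $N=O(L\Lambda)=L^{O(1)}$ vertices, and Lemma 3 gives the stated size bounds.

*The optimum.* The allocations $a^{\rm b}$ and $a^{\rm g}$ lift to the copies of $H$ in $\hat G$, with the same loads. Use $a^{\rm g}$ there, keep all residents at home, and put each hub agent in its own lodge of size $0$. This shows that
$$\min_aC(a)\le b\big(KC^{\rm g}+L(\Lambda+1)\sigma+Lc(1)\big)\le b\big(KC^{\rm g}+3L\Lambda\sigma\big)\le(1+\varepsilon)bKC^{\rm g}.$$
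It therefore suffices to find an equilibrium of cost at least $bKC^{\rm b}$.

*The rules.* Fix a mechanism of radius $R$. By Lemma 3, all core resources receive one rule $f$, and all copies of $h_j$ receive one rule $f_j$. Define
$$f^+=\max_{1\le x\le m}f(x)=f(x^+),\qquad f^-=\min_{1\le x\le m+1}f(x)=f(x^-).$$
Note that $f^-\le f^+$. We distinguish two cases.

*Case 1: for some $j$, we have $f_j(x)<f^+$ for all $1\le x\le\Lambda$.* Take any equilibrium, and let $W$ be the total load on the hub resources. Call a star *intact* if its resource is used by exactly its residents.

The scout of an intact guard star of size $x^+$ pays $f^+$. If the owner of that star is a copy of $h_j$ with load below $\Lambda$, the scout would move there. Hence each of the $b$ copies of $h_j$ either has load at least $\Lambda$, or owns $\Lambda$ stars that are not intact.

A star that is not intact either hosts a hub agent or has a resident on a hub resource. There are at most $bL+W$ such stars. Consequently $b\Lambda\le W+(bL+W)$, that is, $W\ge b(\Lambda-L)/2$. Since $c(x)\ge s(x-X)$ for every $x\ge0$, the hub resources alone cost at least
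$$s(W-bLX)\ge sb\Big(\frac{\Lambda-L}2-LX\Big)=\frac{sb\Lambda}4=bKC^{\rm b}.$$

*Case 2: there is no such $j$.* For each $j$, let $\lambda_j\in\{0,\dots,\Lambda-1\}$ be least with $f_j(\lambda_j+1)\ge f^+$. Start from the following allocation:

- the agents of the copies of $H$ play $a^{\rm b}$;
- each copy of $h_j$ is used by the scouts of $\lambda_j$ of its own guard stars of size $x^+$;
- all other residents stay at home;
- each hub agent uses its own lodge of size $x^--1$.

Now let the hub agents, and only them, make strictly improving moves. This process stops, by Rosenthal's potential. We claim that it preserves the following invariant: hub agents occupy only lodges of size $x^--1$, and if such a lodge holds $\ell\ge1$ hub agents, then $f(x)\le f^-$ for all $x^-\le x\le x^--1+\ell$.

The invariant holds initially. While it holds, each hub agent pays at most $f^-$, so an improving move must lead to a charge strictly below $f^-$. Joining a hub resource costs at least $f^+\ge f^-$. A core resource without hub agents has load at most $m$, so joining it costs at least $f^-$. The move must therefore lead to a lodge that already holds a hub agent, at a charge below $f^-$. This preserves the invariant.

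When the process stops, no hub agent can improve. Every core agent pays at most $f^+$:

- on a core resource without hub agents, it pays $f(x)$ for some $x\le m$;
- in a lodge with hub agents, it pays at most $f^-$;
- on a copy of $h_j$, it pays $f_j(\lambda_j)<f^+$, by the minimality of $\lambda_j$.

Hence no core agent gains by joining a hub resource. A scout that returns home pays $f(x^+)=f^+$. An agent of a copy of $H$ is indifferent to its alternative in the core, by Lemma 2. Core agents have no other deviations.

The final allocation is thus an equilibrium, and the copies of $H$ alone contribute $bKC^{\rm b}$ to its cost. ∎

### Proof of Theorem 4

We average over the random clustering of Linial and Saks [13], as is done for linear programs in [8]. Choose $\delta\in(0,1/2)$ with $(1-2\delta)^{-p}\le1+\varepsilon$, and let $\tau=\lceil\delta^{-1}\ln(n/\delta)\rceil$. In this proof, distances are measured in the graph on agents in which two agents are adjacent if they are potential users of a common resource.

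Consider the following experiment. Each agent $j$ independently draws a uniform rank in $[0,1]$ and an independent range $\omega_j\in\{0,\dots,\tau\}$, with $\Pr(\omega_j\ge k)=(1-\delta)^k$ for $k\le\tau$. The *center* of $i$ is the highest-ranked agent $j$ with $\mathrm{dist}(i,j)\le\omega_j$. Agent $i$ is *retained* if this inequality is strict.

Given that the center of $i$ is a particular agent at distance less than $\tau$, equality has probability $\delta$. The probability that some range equals $\tau$ is at most $n(1-\delta)^\tau\le\delta$. Each agent is therefore retained with probability at least $1-2\delta$.

If two retained agents are adjacent, each lies within the range of the other's center, so their centers coincide. Group the retained agents by center. Different groups then have no resource in common. Let each group play a uniformly random optimal allocation of the subproblem formed by its members, and let $Y_r$ be the resulting loads.

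Each group could have played its part of a global optimum, and costs are nondecreasing. Hence $\sum_rc_r(Y_r)\le\min_aC(a)$ in every outcome.

Give each agent the mixed strategy equal to the law of its action, conditional on being retained. The expected loads of this profile satisfy $y_r\le\mathbb E[Y_r]/(1-2\delta)$. By (3) and Jensen's inequality,
$$\sum_r\Psi_r(y_r)\le(1-2\delta)^{-p}\sum_r\mathbb E[\Psi_r(Y_r)]\le(1+\varepsilon)B_p\min_aC(a).$$

The group of agent $i$ lies within distance $2\tau$ of $i$, and is determined by the draws within distance $3\tau$. The experiment does not use names. So $y_r$ is a deterministic function of the isomorphism class of $G[r,3\tau+1]$. The rules (4) thus form a mechanism of radius $3\tau+1$, and Lemma 1 gives the bound. ∎

### Proof of Theorem 5

We use Milchtaich's theorem [14]: a game with singleton actions and agent-specific costs that are nondecreasing in the load has a pure Nash equilibrium. Forbidden resources are modeled by a large constant cost.

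Take the problem $\hat G$ from the proof of Theorem 2. By the last part of Lemma 3, all core agents face one rule $f$ on core resources and one rule $f_j$ on copies of $h_j$. Each hub agent also faces a single rule on all the core resources it can use. Take $x^+=m$ and $f^+=f(m)$.

Case 1 is unchanged, since an equilibrium exists. In Case 2, monotonicity gives $f_j(\Lambda)\ge f^+$ for every $j$. Consider the following restricted game:

- each scout of a guard star of size $m$ chooses between its home and the hub resource that owns the star;
- each hub agent chooses between its own lodge of size $0$ and its adjacent hub resources;
- the agents of the copies of $H$ are fixed at $a^{\rm b}$, and the other residents stay at home.

Take a pure equilibrium of this game. For each hub resource, either one of its $\Lambda$ mobile scouts stays at home, or its load is at least $\Lambda$. In both situations, a core agent that joins it pays at least $f^+$.

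Every core agent currently pays at most $f^+$. As before, none gains by moving within the core. By monotonicity, no core resource is cheaper for a hub agent than its own lodge of size $0$. The allocation is therefore an equilibrium of the full game, and its cost is at least $bKC^{\rm b}$. The lower bounds of Corollary 1 follow as in its proof. ∎
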